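# A Minimax Optimal Policy for Lost Sales with Lead Times under Marginal Moment Conditions

Claude

*Autonomous unpublished manuscript*

When unmet demand is lost and orders take $L$ periods to arrive, the state of the firm's dynamic program grows with $L$ and her optimal policy is known only implicitly. We study the long-run average cost when the firm knows finitely many moments of one period's demand, including the mean. These moments are the same in every period, and Adverse Nature chooses both the distributions and their dependence over time. For every lead time and every interior moment vector, we show that this zero-sum game has a value. We give a minimax optimal policy explicitly in terms of the Lagrangian multipliers of the moment conditions. With mean and variance, and a coefficient of variation below a stated threshold, the value is Scarf's formula with the holding cost multiplied by an effective lead time. In that regime, every capped base-stock policy is strictly suboptimal when $L\ge1$. Finally, when demand is bounded and bounded away from zero, one polynomial-time policy, which needs no multipliers, is minimax optimal for every convex set of marginal distributions at once.

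*Key words:* Lost sales, lead times, zero-sum games, moment-based ambiguity, Scarf's rule

## 1. Introduction

A retailer often knows how large and how variable a week's demand is, but knows little about how one week relates to the next. This gap matters when replenishment is slow, because an order must be placed before the demands that precede its arrival are seen. If unserved customers leave, the problem is hard even with a known distribution, since the best order depends on every outstanding order separately.

Li, Fu and Teo propose solving max-min models from the side of Adverse Nature. They treat the firm's first-order conditions as incentive compatibility (IC) constraints on the distribution, and so obtain robust decisions without deriving the firm's worst-case objective. In their applications, the firm orders once. The idea has the most to offer when the objective is far out of reach, and the lost-sales model is the classical example of such a problem.

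We show that the idea solves this model when the dependence across periods is unrestricted. The IC constraints become conditions on a single scalar process, namely Adverse Nature's forecast of the time until the next stockout. We construct a family of processes satisfying these conditions, together with an ordering rule for the firm. The two match exactly: any demand history on which the rule breaks down can be turned into a member of the family that defeats every policy.

### 1.1. Literature Review

The lost-sales model with lead times dates from Karlin and Scarf (1958). With known distributions, the literature offers structural properties (Zipkin 2008), constant-factor guarantees (Levi et al. 2008; see Hu 2026 for recent results), and asymptotic optimality for large penalties (Huh et al. 2009) or long lead times (Goldberg et al. 2016). Capped base-stock policies (Xin 2021) are a leading heuristic.

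The robust literature begins with Scarf (1958). Sun and Van Mieghem (2019) prove that capped dual index policies are optimal in a rolling-horizon dual-sourcing model with a deterministic uncertainty set. Chen et al. (2023) propose cycle-based policies that allow lost sales and lead times. Xin and Goldberg (2022) and Leng et al. (2026) obtain explicit policies for martingale demand with immediate delivery. Jiang et al. extend Scarf's model to lead times for base-stock and tailored base-surge policies, with independent demand and backlogging. We know of no earlier explicit policy that is minimax optimal among all policies for lost sales with a general lead time under marginal moment conditions.

Several ingredients are borrowed. The marginal moment model follows Bertsimas et al. (2004). Mak et al. (2015) apply it to appointment scheduling, where the dual variables also count the time to the end of a busy period. Lemma 1 is a standard weak duality argument for multistage programs (see Rockafellar and Wets 1976). Holding a reserve against a short list of threats is in the spirit of El-Yaniv et al. (2001). Section 5 uses a benchmark in the style of Blackwell (1956) and combines online gradient descent (Zinkevich 2003) with the perceptron argument (Novikoff 1962).

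### 1.2. Our Contributions

- We give a minimax optimal policy for every lead time and every interior vector of marginal moments that includes the mean (Theorem 1). Once the multipliers are fixed, each order takes $O(L+1)$ operations, and the cost guarantee holds on every demand sequence.
- We extend Scarf's formula to lost sales with lead times, provided that the coefficient of variation is not too large (Theorem 2). The lead time enters through one constant. We find it exactly for $L\le1$ and asymptotically for large $L$.
- For demand in a bounded interval that excludes zero, we construct one polynomial-time policy that is minimax optimal for every convex set of marginals (Theorem 3). This covers a known marginal, moment sets and Wasserstein balls.

Section 2 states the game and its solution. Section 3 constructs Adverse Nature's strategies. Section 4 treats mean and variance, and Section 5 removes the need for multipliers. Section 6 discusses the scope of the results and Section 7 concludes. All proofs appear in the Appendix.

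## 2. The Lost-Sales Game

### 2.1. The Firm's Perspective

We normalize the holding cost to 1 and let $p>0$ be the penalty per lost sale. For an integer lead time $L\ge0$, write
$$n=L+1,\qquad M=p+n.$$
After seeing the demand $D_t$, the firm orders $q_t\ge0$, which arrives at the start of period $t+n$. Her policy may use all past demands and independent randomization. The system starts empty, with $I_0=0$ and $q_t=0$ for $t\le0$. The ending inventory and the lost sales are
$$I_t=(I_{t-1}+q_{t-n}-D_t)^+,\qquad \ell_t=(D_t-I_{t-1}-q_{t-n})^+.$$
The inventory position $P_t=I_t+q_{t-L}+\dots+q_t$ satisfies $P_t=P_{t-1}+q_t-D_t+\ell_t$. Hence the total cost is
$$C_T=\sum_{t=1}^T(I_t+p\ell_t)=\sum_{t=1}^T\big[I_t+p(D_t-q_t)\big]+pP_T. \tag{2.1}$$

Demand lies in a Borel set $\Theta\subseteq[0,\infty)$. Let $\mathbf f$ be a finite vector of Borel functions on $\Theta$ with $f_1(\theta)=\theta$. The ambiguity set $\Omega$ consists of all $\Theta$-valued processes such that $E\,\mathbf f(D_t)=\mathbf m$ for every $t$. We assume that $\mathbf m$ is *interior*, meaning that it lies in the relative interior of the convex hull of $\mathbf f(\Theta)$. In Scarf's setting, this says that the mean and variance are positive. The firm solves
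$$Z=\inf_{\text{policies}}\ \sup_{\Omega}\ \limsup_{T\to\infty}\frac{E\,C_T}{T}. \tag{2.2}$$

### 2.2. Adverse Nature's Perspective

An extra unit that is available in period $t$ is carried until the next stockout and then saves $p$. If $z_t$ is its forecast carrying time, its marginal value is $p-z_t$.

**Definition 1.** *Let $(z_t,D_t)_{t\in\mathbb Z}$ be stationary, with $z_t$ bounded and $D_t\in\Theta$ integrable. Let $E_t$ denote expectation given its history through $t$. The pair is admissible if*
$$z_t\ge0,\qquad E_tz_{t+1}\ge z_t-1,\qquad E_tz_{t+n}\ge p. \tag{2.3}$$
*Its payoff is $E[(p-z_0)D_0]$.*

The last inequality is the IC constraint: a unit ordered now has nonpositive expected marginal value on arrival. Mixtures of admissible pairs are admissible.

**Lemma 1.** *If an admissible pair has payoff $c\ge0$ and $z_t\le\bar z$, then under its demand process every policy has $E\,C_T\ge c\,(T-\bar z)$.*

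Adverse Nature's model is therefore
$$Z_1=\sup\big\{E[(p-z_0)D_0]:\ (z,D)\text{ is admissible},\ E\,\mathbf f(D_0)=\mathbf m\big\}. \tag{2.4}$$
We call a function $\varphi$ on $\Theta$ *valid* if $E\varphi(D_0)\ge E[(p-z_0)D_0]$ for every admissible pair whose demand takes finitely many values. One can read $\varphi(\theta)$ as an allowance paid to the firm whenever demand equals $\theta$.

### 2.3. The Reserve Policy

Given $\varphi\ge0$, define the order cap
$$r=\sup_{\theta\in\Theta}\big(\theta-\varphi(\theta)/p\big)^+.$$
When $r$ is finite, define for $z\ge0$ and integers $k\ge0$
$$s(\theta)=\varphi(\theta)-p(\theta-r)\ge0,\qquad \psi(z)=\sup_{\theta\in\Theta}\{z(r-\theta)-s(\theta)\},\qquad \Psi(k)=\sum_{i=1}^k\psi(i). \tag{2.5}$$
The function $\psi$ is finite and convex, and $\psi(M)=\sup_\theta\{n(r-\theta)-\varphi(\theta)\}$. If $\psi(M)>0$, then $r>0$ and $\psi(0)=0$.

**Definition 2.** *The reserve policy for $\varphi$ is as follows.*

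*a) If $\psi(M)\le0$, order $q_t=\min(D_t,r)$. Put $K=nr$.*

*b) If $\psi(M)>0$, define the projected inventories and the reserve by*
$$x_t(i)=I_t+\sum_{j=1}^i(q_{t+j-n}-r)\quad(0\le i\le n),\qquad V_t=\max_{0\le k\le L}\ \sum_{i=1}^k\big[x_t(i)+\psi(i)\big]. \tag{2.6}$$
*Keep an account with $A_0=0$ and $A_t=A_{t-1}+\varphi(D_t)-I_t-p(D_t-q_t)$. Order the least nonnegative quantity that makes $A_t\ge V_t$:*
$$q_t=\Big[D_t+\frac{I_t+V_t-A_{t-1}-\varphi(D_t)}{p}\Big]^+. \tag{2.7}$$
*Put $K=nr+\max\{0,-\psi(1),\dots,-\psi(L)\}$.*

The reserve $V_t$ does not depend on $q_t$. It covers only $L+1$ threats, in which Adverse Nature makes the firm carry stock for $k$ more periods and then causes a stockout. Our main result shows that this reserve is enough.

**Theorem 1.** *For every $L\ge0$, $p>0$ and interior $\mathbf m$, the following results hold.*

*i) There is a valid function $\varphi=y_0+\mathbf y\cdot\mathbf f$ with $y_0+\mathbf y\cdot\mathbf m=Z_1$.*

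*ii) Every valid $\varphi$ is nonnegative and has a finite cap. On every demand sequence in $\Theta$ and for every $T$, its reserve policy satisfies*
$$q_T\le r,\qquad P_T\le K,\qquad C_T\le\sum_{t=1}^T\varphi(D_t)+pK. \tag{2.8}$$

*iii) It holds that $Z=Z_1$, and the reserve policy for the function in i) is minimax optimal. For each $\varepsilon>0$, one stationary process in $\Omega$ forces an average cost of at least $Z-\varepsilon$ on every policy.*

## 3. Adverse Nature's Cycles

Adverse Nature plays in cycles. At the start of a cycle, the date of the next stockout is undecided. After a random period $t$, Adverse Nature commits to a countdown of $k_t\le L$ periods. A spell of stockouts follows, and then a new cycle begins. The probabilities are dictated by the IC constraints.

**Definition 3.** *A word is a finite, possibly empty, sequence $\mathbf k=(k_1,\dots,k_{N-1})$ of letters from $\{0,\dots,L,*\}$. For $t\ge N$, put $k_t=L$ and $\pi_t=p^{t-N}/(p+1)^{t-N+1}$. If $k_t=*$, put $\pi_t=0$ and omit all terms multiplied by $\pi_t$. With $R_{tj}=t+k_t-j+1$, let*
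$$G_j=\sum_{t\ge j}\pi_t,\qquad W_j=\sum_{t>j}\pi_t(R_{tj}-n)^+,\qquad \zeta_j=\frac1{G_j}\sum_{t\ge j}\pi_tR_{tj}.$$
*Working backward from $j=N-1$, choose $\pi_j$ so that $pG_j=W_j$ whenever $k_j\ne *$.*

Direct calculation gives $G_N=1$ and $\sum_{j>N}G_j=p$. For $j\ge N$, it gives $W_j=pG_j$ and $\zeta_j=M$. Since $W_j\ge W_{j+1}$, backward induction shows that $\pi_j\ge0$ and $W_j\ge pG_j$ for all $j$.

**Lemma 2.** *Every word determines a stationary process $z$ that takes finitely many values, satisfies (2.3), and has $\Pr(z_0=0)>0$. For some $\gamma>0$ and every function $\chi$ with $\chi(0)=0$,*
$$Ez_0-p=\gamma\sum_j(W_j-pG_j),\qquad E\chi(z_0)=\gamma\sum_j\Big[G_j\chi(\zeta_j)+\pi_j\sum_{i=1}^{k_j}\chi(i)\Big]. \tag{3.1}$$
*If the word has no stars, then $z_t\le M$ and $E_tz_{t+n}=p$.*

When $\psi(M)>0$, define the *gain* of a word against $\varphi$ by
$$\Gamma(\mathbf k)=\sum_j\big[G_j\psi(\zeta_j)+\pi_j\Psi(k_j)-r(W_j-pG_j)\big]. \tag{3.2}$$
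The empty word has gain $\Gamma(\emptyset)=(p+1)\psi(M)+\Psi(L)$.

Call period $t$ *tight* if $A_t=V_t$. In any other period, $q_t=0$. An *alarm* sounds at time 0 if $\Gamma(\emptyset)>0$. It sounds in period $t\ge1$ if $t$ is tight, $k=L$ attains the maximum in (2.6), and $x_t(n)+\psi(M)>0$. No alarm sounds in case a) of Definition 2.

**Proposition 1.** *Let $\varphi\ge0$ have a finite cap.*

*i) The bounds (2.8) hold for every $T$ before the first alarm.*

*ii) The history up to the first alarm determines a word with positive gain. Its stars correspond to periods that are not tight.*

*iii) If $\psi(M)>0$ and some word has positive gain, then $\varphi$ is not valid.*

Proposition 1 turns the failure of one policy on one sequence into a lower bound for all policies. It also identifies every guarantee of the form (2.8) that the firm can meet.

**Corollary 1.** *For $\varphi\ge0$, the following are equivalent: i) some policy keeps $C_T-\sum_{t\le T}\varphi(D_t)$ bounded above, uniformly over horizons and demand sequences; ii) $\varphi$ is valid; iii) $r$ is finite, and either $\psi(M)\le0$ or $\Gamma(\mathbf k)\le0$ for every word.*

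## 4. Mean and Variance

Let $\Theta=[0,\infty)$, and let each $D_t$ have mean $\mu>0$ and variance $\sigma^2>0$. For a word without stars, put
$$\rho(\mathbf k)=\frac{\sum_j\big[G_j\zeta_j^2+\pi_j\sum_{i=1}^{k_j}i^2\big]}{\sum_j\big[G_j\zeta_j+\pi_j\sum_{i=1}^{k_j}i\big]}.$$
By Lemma 2, its process has mean $p$ and variance $p(\rho(\mathbf k)-p)$. Define the *effective lead time* by $\Lambda=\sup_{\mathbf k}\rho(\mathbf k)-p$, where the supremum is over words without stars. It depends only on $L$ and $p$.

**Proposition 2.** *If $L=0$, then $\Lambda=1$. If $L=1$, then $\Lambda=2-\frac{p+1}{p^2+3p+3}$. For every $L\ge1$,*
$$\frac{5n}{8}\le n\Big[1-\frac{L(L+3p+2)}{6(p+1)M+3Ln}\Big]\le\Lambda<n,\qquad \Lambda\le\frac{2n+1}{3}+\frac{5p}{2}.$$
*In particular, $\Lambda/n\to2/3$ as $L\to\infty$ with $p$ fixed.*

Put $a=\sigma/\sqrt{p\Lambda}$, $\theta_l=\mu-an$, $\theta_h=\mu+ap$, and
$$r=\mu+\frac\sigma2\Big(\sqrt{\frac p\Lambda}-\sqrt{\frac\Lambda p}\Big),\qquad \varphi(\theta)=p(\theta-r)+\frac{(\theta_h-\theta)^2}{2a}. \tag{4.1}$$
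We assume that
$$q_{\min}:=r-\frac{aM^2}{2p}\ \ge\ \sqrt{2an\theta_h}. \tag{4.2}$$
This condition holds when $\sigma/\mu$ is below a threshold that depends on $L$ and $p$. For $L=1$ and $p=9$, it holds whenever $\sigma/\mu\le0.33$.

**Theorem 2.** *Under (4.2), the game has an equilibrium and its value is*
$$Z=\sigma\sqrt{p\Lambda}.$$
*The firm's equilibrium strategy is the reserve policy for (4.1), with $\psi(z)=\frac a2z(z-p-\Lambda)$ on $[0,M]$. Adverse Nature's equilibrium strategy is a stationary process of the form $D_t=\mu+a(p-z_t)$.*

The cap in (4.1) is Scarf's order quantity for a newsvendor with underage cost $p$ and overage cost $\Lambda$. The value is that newsvendor's minimax cost.

A capped base-stock policy orders up to a level $S$, but never more than $\bar q$ in one period. Taking $\bar q=\infty$ gives a base-stock policy, and taking $S=\infty$ gives a constant-order policy.

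**Corollary 2.** *Under (4.2), every capped base-stock policy has a worst-case average cost of at least $\sigma\sqrt{pn}=Z\sqrt{n/\Lambda}$. The factor $\sqrt{n/\Lambda}$ exceeds 1 for every $L\ge1$ and tends to $\sqrt{3/2}$ as $L\to\infty$ with $p$ fixed.*

## 5. Ordering without the Multipliers

The constraints in Corollary 1 are infinite in number, but the firm need not examine them in advance. She can run the reserve policy for a trial function $\varphi$. Either it delivers the trial guarantee, or an alarm hands her a violated constraint.

For a distribution $F$, let $v(F)$ be the supremum of the payoffs of admissible pairs with $D_0\sim F$. The function $v$ is nonnegative and concave. We now assume that demand lies in $[1,B]$, which covers any bounded interval that excludes zero after a change of units.

**Theorem 3.** *There is a deterministic policy that depends only on $(L,p,B)$ and has the following properties.*

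*i) Its first $T$ orders require a number of arithmetic operations that is polynomial in $T$, $L$ and $B$.*

*ii) For every demand process in $[1,B]$ and every $T$,*
$$E\,C_T\le T\,v(\bar F_T)+O(M^4B^5T^{5/6}),$$
*where $\bar F_T$ is the average of the distributions of $D_1,\dots,D_T$ and the implied constant is absolute.*

*iii) For every nonempty convex set $\mathcal F$ of distributions on $[1,B]$, the policy is minimax optimal against all processes whose marginals lie in $\mathcal F$. The value of that game is $\sup_{F\in\mathcal F}v(F)$.*

For a deterministic demand sequence, $\bar F_T$ is its empirical distribution. The firm thus attains the robust optimum without evaluating her objective and without knowing which ambiguity set applies.

## 6. Discussions

### 6.1. Censored Demand

Theorem 1 remains true if the firm observes only sales. In case a) of Definition 2, she orders $r$ whenever $I_t=0$. In case b), the account changes by $s(D_t)-I_t-p(r-q_t)$, and she replaces $s(D_t)$ by 0 whenever $I_t=0$. The proof of Proposition 1 goes through, because in such periods it uses only the nonnegativity of this term.

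### 6.2. Limitations

The guarantee (2.8) applies to independent demands, but optimality is relative to an adversary who also chooses the dependence. We do not solve the classical model with independent demands.

We have no closed form for $\Lambda$ when $L\ge2$, and no polynomial-time offline algorithm for the multipliers. Theorem 3 avoids them at the price of a large transient term. Outside Theorem 2, we prove only that Adverse Nature has $\varepsilon$-optimal strategies.

## 7. Concluding Remark

From the firm's side, the lost-sales game is a control problem whose dimension grows with the lead time. From Adverse Nature's side, it concerns a forecast of one date. This second description yields an exactly optimal policy under marginal moment conditions. Whether dual sourcing with backlogging admits a similar solution is a natural next question.

## References

Bertsimas, D., Natarajan, K., and Teo, C.-P. (2004). Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. *SIAM Journal on Optimization*, 15(1):185–209.

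Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8.

Chen, Y., Iyengar, G., and Wang, C. (2023). Robust inventory management: A cycle-based approach. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2022.1168.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139.

Goldberg, D. A., Katz-Rogozhnikov, D. A., Lu, Y., Sharma, M., and Squillante, M. S. (2016). Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 41(3):898–913.

Hu, M. (2026). A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Huh, W. T., Janakiraman, G., Muckstadt, J. A., and Rusmevichientong, P. (2009). Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Science*, 55(3):404–420.

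Jiang, S., Li, Z., Bi, S., Teo, C.-P., and Huang, M. Dual sourcing made easy: Distributionally robust optimization of inventory systems under independent demand. *Operations Research*, doi:10.1287/opre.2024.1481.

Karlin, S. and Scarf, H. (1958). Inventory models of the Arrow-Harris-Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Leng, J., Long, D. Z., Ran, L., and Xie, C. (2026). Distributionally robust dynamic inventory control: Automatic recovery under martingale demand. arXiv:2611.04961.

Levi, R., Janakiraman, G., and Nagarajan, M. (2008). A 2-approximation algorithm for stochastic inventory control models with lost sales. *Mathematics of Operations Research*, 33(2):351–374.

Li, Z., Fu, Q., and Teo, C.-P. A new method to solve zero-sum games under moment conditions. Working paper.

Mak, H.-Y., Rong, Y., and Zhang, J. (2015). Appointment scheduling with limited distributional information. *Management Science*, 61(2):316–334.

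Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata*, 12:615–622.

Rockafellar, R. T. and Wets, R. J.-B. (1976). Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6:170–187.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Sun, J. and Van Mieghem, J. A. (2019). Robust dual sourcing inventory management: Optimality of capped dual index policies and smoothing. *Manufacturing & Service Operations Management*, 21(4):912–931.

Xin, L. (2021). Understanding the performance of capped base-stock policies in lost-sales inventory models. *Operations Research*, 69(1):61–70.

Xin, L. and Goldberg, D. A. (2022). Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research*, 47(3):2387–2414.

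Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.

Zipkin, P. (2008). On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944.

# Appendix: Technical Proofs

## Part A: Proofs for Sections 2 and 3

### Proof of Lemma 1

We may assume that $E\,C_T<\infty$, so that $I_t$ and $q_{t-n}$ are integrable for $t\le T$. Put $\lambda_t=p-z_t$. The first two conditions in (2.3) and the identity $\ell_t=I_t-I_{t-1}-q_{t-n}+D_t$ give
$$E(I_t+p\ell_t)\ge E\big[(\lambda_{t+1}-\lambda_t)I_t+\lambda_t\ell_t\big]=E[\lambda_{t+1}I_t-\lambda_tI_{t-1}]+c-E[\lambda_tq_{t-n}].$$
The third condition gives $E[\lambda_tq_{t-n}]\le0$. Summing over $t$, we obtain
$$E\,C_T\ge cT-\bar z\,EI_T\ge cT-\bar z\,(E\,C_T-E\,C_{T-1}).$$
Thus $(1+\bar z)E\,C_T\ge cT+\bar z\,E\,C_{T-1}$, and the claim follows by induction from $C_0=0$. Q.E.D.

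### Proof of Lemma 2

**Step 1: The waiting time between cycles.** Draw $t$ with probability $\pi_t/G_1$ and let $\tau=t+k_t$. The function $g(i)=E(\tau-i)^+$ is nonincreasing, and $g(n)=W_1/G_1\ge p$. Put
$$\alpha_i=\frac{g(i-1)-g(i)}{g(0)}\quad(1\le i\le L),\qquad \alpha_n=\frac{g(L)-p}{g(0)}.$$
These numbers are nonnegative and sum to $1-p/g(0)$.

Define a random integer $J$ as follows. Start from $n+1$. At each step, either add $i$ with probability $\alpha_i$ or stop with probability $p/g(0)$. Then $EJ=n+1+\frac{g(0)}p\sum_ii\alpha_i$ is finite. Moreover, $\Pr(J=n+1)=p/g(0)$, and
$$\Pr(J=j+n)=\sum_{i=1}^n\alpha_i\Pr(J=j+n-i)\qquad(j\ge2).$$
We claim that
$$\sum_{i=0}^Lg(i)\Pr(J=j+n-i)=p\Pr(J>j)\qquad(j\ge1). \tag{A-1}$$
Both sides equal $p$ at $j=1$. By the recursion, both sides fall by $p\Pr(J=j)$ on passing from $j-1$ to $j$. This proves (A-1).

**Step 2: The Markov chain.** There are undecided states $j\ge1$ and decided states $(k,j)$ with $0\le k\le L$ and $j\ge1$.

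- In state $j$, put $z=\zeta_j$. Move to $(k_j,1)$ with probability $\pi_j/G_j$, and otherwise to $j+1$.
- In state $(k,j)$, put $z=(k+1-j)^+$. Move to state 1 with probability $\Pr(J=j+1\mid J>j)$, and otherwise to $(k,j+1)$.

The return time to state 1 has a finite mean, so the chain has a stationary version. Each cycle spends at least $n$ periods in decided states. Hence the countdown is always completed and $z=0$ is visited.

In the $j$-th period of a cycle, $z$ is the conditional expectation of $(\tau-j+1)^+$ given the state. This quantity falls by at most 1 per period, and a new cycle begins only after $z=0$. The first two conditions in (2.3) follow.

From an undecided state $j$, no new cycle begins within $n$ periods. Hence $E_tz_{t+n}=W_j/G_j\ge p$.

From a state $(k,j)$, the current countdown ends within $n$ periods and at most one new cycle begins. A cycle that has run for $i\le L$ periods since its start has expected $z$ equal to $g(i)$. Therefore (A-1) gives $E_tz_{t+n}=p$.

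By the tower property, these relations also hold given only the history of $z$. Averaging over one cycle gives (3.1), where $1/\gamma$ is $G_1$ times the mean return time. Finally, without stars we have $W_j=pG_j$ and $\zeta_j\le n+W_j/G_j=M$. Q.E.D.

### Proof of Proposition 1

Write $e_t=r-D_t$, $u_t=r-q_t$ and $s_t=s(D_t)$.

In case a), induction gives $I_t\le\sum_{j=\max(1,t-L)}^tu_j$. Hence $P_t\le nr$, and (2.1) gives
$$C_T\le\sum_{t=1}^T[Mu_t+p(D_t-r)]+pnr.$$
Since $u_t\le e_t^+$, each summand is at most $\max\{n(r-D_t),p(D_t-r)\}\le\varphi(D_t)$. This proves (2.8).

Now consider case b). By (2.5) and Definition 2,
$$ze_t-\psi(z)\le s_t\quad(z\ge0),\qquad A_t=A_{t-1}+s_t-I_t-pu_t. \tag{A-2}$$
If an alarm sounds at time 0, the empty word proves ii). In Steps 1 to 3 we therefore assume that $\Gamma(\emptyset)\le0$. Then $\Psi(L)<0$, and in particular $L\ge1$.

The ratio $\psi(z)/z$ is nondecreasing, because $\psi$ is convex and $\psi(0)=0$. It follows that $\Psi(k)\le0$ for all $k\le L$, and that $\psi(L)\le\psi(M)$. Consequently, as long as all earlier orders are at most $r$,
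$$I_t=0\ \Longrightarrow\ V_t=0\text{ and }k=L\text{ does not attain the maximum in (2.6)}. \tag{A-3}$$
In particular, $A_0=V_0=0$.

**Step 1: The first order above $r$ sounds an alarm.** Suppose that $q_t>r$ and all earlier orders are at most $r$. Period $t$ is tight and $A_{t-1}\ge V_{t-1}$, so (A-2) gives
$$I_t+V_t>V_{t-1}+s_t\ge0. \tag{A-4}$$
By (A-3), $I_t>0$. Therefore $x_t(i)=x_{t-1}(i+1)+e_t$ for $0\le i\le L$. If some $k<L$ attained $V_t$, we would have
$$I_t+V_t=\sum_{i=1}^{k+1}[x_{t-1}(i)+\psi(i)]+(k+1)e_t-\psi(k+1)\le V_{t-1}+s_t,$$
contradicting (A-4). Thus $k=L$ attains $V_t$, and
$$I_t+V_t=\sum_{i=1}^{L}[x_{t-1}(i)+\psi(i)]+Le_t+x_t(L)\le V_{t-1}+Le_t+x_t(L).$$
Together with (A-4), this yields
$$x_t(n)>x_t(L)>s_t-Le_t\ge-\psi(L)\ge-\psi(M),$$
which is an alarm.

**Step 2: The guarantee before an alarm.** By Step 1, all orders before the first alarm are at most $r$. Hence $x_t(i)$ is nonincreasing in $i$. Note also that $P_t=x_t(n)+nr$. There are three cases.

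- If $t$ is not tight, then $q_t=0$ and $P_t\le P_{t-1}$.
- If $t$ is tight and some $k<L$ attains $V_t$, then $x_t(n)\le x_t(k+1)\le-\psi(k+1)$.
- If $t$ is tight and $k=L$ attains $V_t$, then $x_t(n)\le-\psi(M)<0$.

Thus $P_t\le K$. By (2.1), $C_T=\sum_t\varphi(D_t)-A_T+pP_T$. Since $A_T\ge V_T\ge0$, part i) follows.

**Step 3: From an alarm to a word.** By (A-3), inventory is positive at the first alarm. Renumber time so that the last earlier period with zero inventory is period 0 and the alarm occurs in period $N$. The account at the new time 0 is nonnegative.

For $1\le t<N$, let $k_t$ be a maximizer in (2.6) if $t$ is tight, and let $k_t=*$ otherwise. This defines the word. The convention $k_N=L$ also gives a maximizer at $N$.

No sales are lost in periods $1,\dots,N$, and the orders placed up to time 0 are at most $r$. Hence
$$x_t(i)\le\sum_{j=1}^te_j-\sum_{j=1}^{t+i-n}u_j\qquad(1\le t\le N,\ 0\le i\le n). \tag{A-5}$$
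For a tight period $t\le N$, (A-2) gives
$$\sum_{j=1}^t[s_j-x_j(0)-pu_j]\le A_t=\sum_{i=1}^{k_t}x_t(i)+\Psi(k_t).$$
Substituting (A-5), we obtain
$$\sum_{j=1}^t\Big\{R_{tj}e_j-s_j-u_j\big[(R_{tj}-n)^+-p\big]\Big\}+\Psi(k_t)\ge0. \tag{A-6}$$
The alarm and (A-5) also give
$$\sum_{j=1}^N(e_j-u_j)+\psi(M)>0. \tag{A-7}$$

Add (A-6) with weight $\pi_t$ for each tight $t<N$, (A-6) with weight 1 for $t=N$, and (A-7) with weight $p$. To collect terms, note that for $j\le N$ the geometric tail satisfies
$$\sum_{t\ge N}\pi_t=1,\qquad \sum_{t\ge N}\pi_tR_{tj}=R_{Nj}+p,\qquad \sum_{t\ge N}\pi_t(R_{tj}-n)^+=(R_{Nj}-n)^++p.$$
Since also $R_{jj}\le n$, the weighted sum is
$$\sum_{j=1}^N\big[G_j(\zeta_je_j-s_j)-u_j(W_j-pG_j)\big]+\sum_{t\ge1}\pi_t\Psi(k_t)+p\psi(M)>0.$$
Here $\zeta_je_j-s_j\le\psi(\zeta_j)$ and $p\psi(M)=\sum_{j>N}G_j\psi(\zeta_j)$. Moreover, $W_j-pG_j$ vanishes except at stars, where $u_j=r$. The left-hand side is therefore at most $\Gamma(\mathbf k)$, which proves ii).

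**Step 4: From a word to an admissible pair.** For all $z$ and $\theta$,
$$(p-z)\theta-\varphi(\theta)=z(r-\theta)-s(\theta)-r(z-p).$$
Take the process $z$ of a word with positive gain. By (3.1),
$$E[\psi(z_0)-r(z_0-p)]=\gamma\,\Gamma(\mathbf k)>0.$$
For each of the finitely many values of $z$, choose $\theta(z)$ that comes sufficiently close to the supremum defining $\psi(z)$. With $D_t=\theta(z_t)$, the pair is admissible and its payoff exceeds $E\varphi(D_0)$. This proves iii). Q.E.D.

### Proof of Theorem 1

i) Regard (2.4) as a function of the moment vector on the convex hull of $\mathbf f(\Theta)$. It is nonnegative because $z\equiv p$ is allowed, and it is at most $p$ times the mean. It is concave because admissible pairs can be mixed. A finite concave function has a supporting affine majorant at each relative interior point of its domain. The coefficients $(y_0,\mathbf y)$ of this majorant at $\mathbf m$ give the required $\varphi$.

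ii) Taking $z\equiv p$ and constant demand shows that $\varphi\ge0$. Next take the process of the empty word. Assign demand $\theta$ when $z=0$, and a fixed $\theta_0\in\Theta$ otherwise. Since $\Pr(z_0=0)>0$, validity bounds $p\theta-\varphi(\theta)$ above, uniformly in $\theta$. Thus $r$ is finite. By parts ii) and iii) of Proposition 1, no alarm can sound. Part i) of that proposition gives (2.8).

iii) For the function in i), (2.8) gives $E\,C_T\le TZ_1+pK$ throughout $\Omega$. Lemma 1, applied to a nearly optimal pair in (2.4), gives the matching lower bound. Q.E.D.

### Proof of Corollary 1

Lemma 1 shows that i) implies ii); pairs with negative payoff are covered by $\varphi\ge0$. Theorem 1 ii) and Proposition 1 iii) show that ii) implies iii). Under iii), no alarm sounds, so Proposition 1 gives i). Q.E.D.

## Part B: Proofs for Section 4

We first construct a stationary process $z^*$ such that
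$$0\le z^*_t\le M,\qquad E_tz^*_{t+1}\ge z^*_t-1,\qquad E_tz^*_{t+n}=p,\qquad Var(z^*_0)=p\Lambda. \tag{B-1}$$
Take words without stars for which $\rho(\mathbf k)\to p+\Lambda$. The laws of their processes have a weakly convergent subsequence on the compact space $[0,M]^{\mathbb Z}$. The conditional relations can be tested against nonnegative continuous functions of finitely many past coordinates, so they pass to the limit. Stationarity and the first two moments also pass to the limit.

### Proof of Proposition 2

**Step 1: The lower bounds.** The expression in the middle of the chain equals $\rho(\emptyset)-p$. Its comparison with $5n/8$ reduces to
$$(L-3p)^2+9p^2+36p+18+11L\ge0.$$

**Step 2: The comparison with $n$.** By (B-1), $p(n-\Lambda)=E[z_0^*(M-z_0^*)]\ge0$. For $L=0$, the empty word gives $\Lambda=1$.

Suppose that $L\ge1$ and $\Lambda=n$. Then $z^*_t\in\{0,M\}$, and the event $z_0^*=M$ has positive probability. On this event, $E_0z_n^*=z_0^*-n$, which forces equality in the drift condition at times $0,\dots,n-1$. Equality at time 0 makes $z_1^*=0$ with positive probability. Equality at time 1 then gives $E_1z^*_2=-1$, a contradiction.

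**Step 3: The case $L=1$.** Put $\Delta=M-\rho(\emptyset)=(p+1)/(p^2+3p+3)$ and $\chi(z)=z(z-\rho(\emptyset))$. Then $\chi(M)=M\Delta$ and $\chi(1)=-(p+1)M\Delta$.

For any word without stars, let $\beta_j=\pi_j\mathbf 1\{k_j=0\}$. Then $\zeta_j=M-\beta_j/G_j$ and $p\pi_j=W_j-W_{j+1}=G_{j+1}-\beta_{j+1}$. Hence $G_j=(p+1)\pi_j+\beta_{j+1}$ and $\beta_j/G_j\le1/(p+1)$. It follows that
$$\sum_j\big[G_j\chi(\zeta_j)+(\pi_j-\beta_j)\chi(1)\big]\le\Big[(M^2-1)\Delta-M+\frac1{p+1}\Big]\sum_j\beta_j=p\Big[\Delta-\frac1{p+1}\Big]\sum_j\beta_j\le0.$$
Thus $\rho(\mathbf k)\le\rho(\emptyset)$.

**Step 4: The last upper bound.** Put $\rho'=(2n+1)/3+7p/2$ and suppose that $\rho(\mathbf k)>\rho'$. For $\chi(z)=z(z-\rho')$, the second sum in (3.1) is then positive. Its countdown terms are nonpositive, so some $\zeta_j$ exceeds $\rho'$. Deleting the letters before the first such $j$ removes only nonpositive terms. We may therefore assume that $E\tau=\zeta_1>\rho'$, with $\tau$ as in the proof of Lemma 2.

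The denominator of $\rho(\mathbf k)$, divided by $G_1$, is
$$Q=E\sum_{i=1}^\tau i\ge\frac{\zeta_1^2}{2}\ge\frac{2n^2}{9}.$$
In each state, $z$ is the conditional mean of the remaining time $R$, and $(R-n)^+$ has conditional mean at most $p$. By Jensen's inequality,
$$z^2\le E[\min(R,n)^2\mid\text{state}]+2pz.$$
Moreover, $E(\tau-n)^+=p$ and
$$\sum_{i=1}^\tau\min(i,n)^2\le\frac{2n+1}3\sum_{i=1}^\tau i+\frac{n^2}3(\tau-n)^+.$$
Summing over a cycle gives
$$\rho(\mathbf k)\le\frac{2n+1}3+\frac{n^2p}{3Q}+2p\le\rho',$$
a contradiction. Hence $\Lambda\le\rho'-p$. The limit follows from this bound and Step 1. Q.E.D.

### Proof of Theorem 2

**Step 1: Adverse Nature's strategy.** We have $q_{\min}=\mu-a(n+\Lambda/2+n^2/(2p))<\theta_l$, so (4.2) gives $\theta_l>0$. The demand $D_t=\mu+a(p-z_t^*)$ lies in $[\theta_l,\theta_h]$ and has mean $\mu$ and variance $\sigma^2$. The pair $(z^*,D)$ is admissible, with payoff $a\,Var(z_0^*)=\sigma\sqrt{p\Lambda}$.

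Under the moment conditions, the function in (4.1) also has expectation $\sigma\sqrt{p\Lambda}$. Its minimum is $\varphi(\mu)=ap\Lambda/2>0$. By Lemma 1 and Theorem 1 ii), it remains to prove that $\varphi$ is valid on $[0,\infty)$. We verify condition i) of Corollary 1.

**Step 2: Demands in $[\theta_l,\theta_h]$.** On this interval, as on $[0,\infty)$, the cap is $r$ and $s(\theta)=(\theta_h-\theta)^2/(2a)$. For $z\in[0,M]$, the supremum in (2.5) is attained at $\theta_h-az$. Thus $\psi(z)=\frac a2z(z-p-\Lambda)$ and $K\le n\theta_h$.

We claim that on sequences in this interval, the reserve policy orders at least $q_{\min}$ and satisfies (2.8). For $L=0$, case a) applies and the claim is immediate.

For $L\ge1$, case b) applies. Suppose that $A_{t-1}=V_{t-1}$ and that $j$ attains $V_{t-1}$. Since $x_t(i)\ge x_{t-1}(i+1)+e_t$ for $0\le i\le L$, we have
$$I_t+V_t\ge V_{t-1}+je_t-\psi(j).$$
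The bracket in (2.7) is therefore at least
$$r-\frac{s_t-je_t+\psi(j)}p=r-\frac{(\theta_h-D_t-aj)^2}{2ap}\ge q_{\min}>0,$$
so period $t$ is tight.

The gain of a word without stars has the sign of $\rho(\mathbf k)-p-\Lambda$, which is nonpositive. In particular, $\Gamma(\emptyset)\le0$, so $A_0=V_0$. By induction, every period is tight. An alarm would then give a word without stars and with positive gain, which is impossible. Proposition 1 proves the claim.

**Step 3: Arbitrary nonnegative demands.** Let $\tilde D_t$ be the point of $[\theta_l,\theta_h]$ nearest to $D_t$. Put $\xi_t=(\theta_l-D_t)^+$ and $O_t=\sum_{j\le t}(D_j-\theta_h)^+$. Simulate the policy of Step 2 on $\tilde D$, marking its quantities by tildes. In the real system, order
$$q_t=(\tilde q_t-\xi_t-X_{t-1})^+,\qquad\text{where }X_t=(X_{t-1}+\xi_t-\tilde q_t)^+.$$
Here $X_t=\xi_t=0$ for $t\le0$. The quantity $X_t$ records order reductions that have been postponed.

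Let $Y_t=\sum_{j\le t}(q_{j-n}-D_j)$. The cumulative lost sales are $H_t=\max_{j\le t}(-Y_j)^+$, and $I_t=Y_t+H_t$. Since $q_t=\tilde q_t-\xi_t+X_t-X_{t-1}$,
$$Y_t=\tilde Y_t+\sum_{j=t-L}^t\xi_j+X_{t-n}-O_t.$$
It follows that
$$H_t\le\tilde H_t+O_t,\qquad I_t\le\tilde I_t+\sum_{j=t-L}^t\xi_j+X_{t-n},\qquad P_t\le\tilde P_t+X_t.$$
Nothing is ordered when $X_t>0$. By induction, $I_t\le P_t\le n\theta_h$ for all $t$. Hence
$$C_T\le\tilde C_T+pO_T+n\sum_{t\le T}\xi_t+n\theta_h\,\#\{t\le T:X_t>0\}. \tag{B-2}$$

Consider a maximal stretch of $b$ periods within $\{1,\dots,T\}$ on which $X_t>0$. On this stretch, $\sum\xi_t>b\,q_{\min}$. The Cauchy–Schwarz inequality and (4.2) give $\sum\xi_t^2\ge2an\theta_hb$. The last term of (B-2) is thus at most $\sum_{t\le T}\xi_t^2/(2a)$.

Finally, $\varphi'(\theta_l)=-n$ and $\varphi'(\theta_h)=p$, so
$$\varphi(D_t)\ge\varphi(\tilde D_t)+p(D_t-\theta_h)^++n\xi_t+\frac{\xi_t^2}{2a}.$$
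We conclude that $C_T\le\sum_t\varphi(D_t)+pn\theta_h$. Q.E.D.

### Proof of Corollary 2

Put $w=\min(\bar q,S/n)$ and let demand equal $\theta$ in every period. Long-run sales are at most $w$ per period, because orders are at most $\bar q$ and the sales of $n$ consecutive periods are at most $S$. If $\theta<w$, the position eventually stays at or above $nw$, and $I_{t+n}\ge P_t-n\theta$. The average cost is therefore at least $\max\{n(w-\theta),p(\theta-w)\}$.

Let Adverse Nature draw $\theta$ once from Scarf's two-point distribution. It equals $\theta_1=\mu-\sigma\sqrt{n/p}\ge\theta_l$ with probability $p/M$, and $\theta_2=\mu+\sigma\sqrt{p/n}$ with probability $n/M$. This process lies in $\Omega$. Its expected average cost is at least $\frac{pn}M(\theta_2-\theta_1)=\sigma\sqrt{pn}$. Proposition 2 gives the remaining statements. Q.E.D.

## Part C: Proof for Section 5

### Proof of Theorem 3

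First fix a horizon $T$, and put
$$c_0=5M^2B^2,\quad \delta=T^{-1/6},\quad \eta=T^{-2/3},\quad b=\lceil T^{1/3}\rceil,\quad \varepsilon=\sqrt{2c_0\eta}.$$
Let $\Theta=\{1,1+\delta,\dots\}\cap[1,B]$, so that $|\Theta|\le B/\delta$. A superscript $\delta$ denotes rounding down to this grid. We regard functions and distributions on $\Theta$ as vectors.

**Step 1: The cost of restarting.** For any $\varphi\ge0$ on a subset of $\Theta$, we have $r\le B$. In case b), some point has $s(\theta)=0$, so $-\psi(i)\le L(B-r)$ for $i\le L$. Thus $K\le nB$ in both cases.

A *block* consists of a pause followed by a run. In the pause, the firm orders nothing for $n+\lceil nB\rceil$ periods. This empties any system whose position is at most $nB$, because demand is at least 1. In the run, she simulates a reserve policy on the rounded demands and places its orders. A run may end with an interrupted period, in which nothing is ordered. Every alarm interrupts the run.

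During a run, true inventory is at most simulated inventory. Cumulative true lost sales exceed the simulated ones by at most $\delta$ per period. The position never exceeds $nB$, so no period costs more than $MB$.

Let $\nu$ count the rounded demands in the uninterrupted periods of a run. Since $(n+nB+2)MB+pnB\le c_0$, Proposition 1 shows that a block using $\varphi$ costs at most
$$\nu\cdot\varphi+p\delta\|\nu\|_1+c_0. \tag{C-1}$$
The middle term is absent when demands lie on the grid.

**Step 2: A bounded comparison function.** We claim that for each distribution $F$ on $\Theta$, there is a valid $\varphi^*\in[0,c_0]^\Theta$ with $F\cdot\varphi^*\le v(F)$.

Apply Theorem 1 on the support of $F$, using the mean and all point probabilities as moments. This gives a function $\varphi$ that is valid on the support and has $F\cdot\varphi=v(F)$. Let $\varphi^*=\min(\varphi,c_0)$ on the support, and $\varphi^*=c_0$ elsewhere.

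Run the reserve policy for $\varphi$, interrupting it and starting a new block whenever $\varphi^*(D_t)=c_0$. By (C-1), this policy costs at most $\sum_t\varphi^*(D_t)+c_0$ on every sequence in $\Theta$. Corollary 1 shows that $\varphi^*$ is valid.

**Step 3: The policy.** Maintain a vector $\varphi\in[0,c_0]^\Theta$, initially zero. In each block, run the reserve policy for $\varphi+\varepsilon$ for $b$ periods or until an alarm.

If no alarm sounds, put $U=0$. Otherwise, let $U$ be the demand distribution constructed in Step 4 of the proof of Proposition 1, using exact maximizers $\theta(z)$. The payoff of that pair exceeds $U\cdot(\varphi+\varepsilon)$. Hence, after an alarm,
$$U\cdot(\varphi-\varphi^*)<-\varepsilon\qquad\text{for every valid }\varphi^*.$$
At the end of the block, replace $\varphi$ by the projection $\varphi'$ of $\varphi-\eta\nu+\varepsilon U$ onto $[0,c_0]^\Theta$.

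There are at most $T$ blocks, and each word has length at most $b$. The weights, $EJ$ and $U$ are given by explicit finite recursions and sums. The total work is thus polynomial in $T$, $L$ and $B$.

**Step 4: The cost bound.** Let $\varphi^*$ be any function from Step 2. Since $\nu\cdot U\ge0$ and $\|U\|_2\le1$,
$$\|\varphi'-\varphi^*\|_2^2\le\|\varphi-\varphi^*\|_2^2-2\eta\,\nu\cdot(\varphi-\varphi^*)+\eta^2b\|\nu\|_1-\varepsilon^2\mathbf 1\{\text{alarm}\}.$$
Sum over the blocks up to any time $T'\le T$, including a final partial block. If $N_a$ is the number of alarms, we obtain
$$\sum_{\text{blocks}}\nu\cdot(\varphi-\varphi^*)+c_0N_a\le\frac{|\Theta|c_0^2}{2\eta}+\frac{\eta bT}{2}.$$
There are at most $T/b+1+N_a$ blocks. Applying (C-1) to $\varphi+\varepsilon$ gives
$$C_{T'}\le\sum_{t\le T'}\varphi^*(D_t^\delta)+\frac{|\Theta|c_0^2}{2\eta}+\frac{\eta bT}2+(\varepsilon+p\delta)T+c_0\Big(\frac Tb+1\Big).$$
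The terms after the sum total $O(Bc_0^2T^{5/6})$. The policy does not depend on $\varphi^*$, so we may choose $\varphi^*$ for the empirical distribution of $D_1^\delta,\dots,D_{T'}^\delta$. Taking expectations and using the concavity of $v$, we find that
$$E\,C_{T'}\le T'v(\bar F^\delta_{T'})+O(Bc_0^2T^{5/6}).$$

**Step 5: Removing the grid and the horizon.** We claim that $v(F^\delta)\le v(F)+\delta pB$. Take an admissible pair $(z,D')$ with marginal $F^\delta$ and nonnegative payoff. Then $Ez_0\le E[z_0D_0']\le pB$. Using fresh independent randomness in each period, draw $D_t$ from $F$ conditioned on rounding to $D'_t$. The new pair is admissible and has marginal $F$. Its payoff is lower by at most $\delta Ez_0$, which proves the claim.

Now apply the policy on successive epochs of lengths $1,2,4,\dots$. Each epoch begins with a pause, so the preceding bounds apply to it, including when it is incomplete. Adding the bounds and using concavity proves ii). The work remains polynomial, which proves i).

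If all marginals lie in a convex set $\mathcal F$, then $\bar F_T\in\mathcal F$. By ii), the long-run average cost is at most $\sup_{F\in\mathcal F}v(F)$. By Lemma 1, no policy guarantees less. This proves iii). Q.E.D.
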